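\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\dfn}{\stackrel{\triangle}{=}}

\begin{document}

\title{Patterns of i.i.d.\ Sequences and Their Entropy:\\ Short Proofs for Five Families of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{pattern} of a sequence is obtained by renaming its letters $1,2,\ldots$ as they first
appear. Shamir approximated the block entropy of patterns of $n$ i.i.d.\ letters for five families of
sources: uniform distributions with alphabet size proportional to $n$; fixed slowly decaying, Zipf, and
geometric distributions; and linear distributions in three ranges of the alphabet size. This paper gives
short, self-contained proofs of all five theorems. The probability grids, typical sets, and large
deviation estimates behind the original proofs are replaced by a few elementary coding inequalities.
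The conclusions are also sharper. In particular, the decrease from the i.i.d.\ block entropy is found
with its exact leading constant for each fixed Zipf distribution, and it stays between two positive
constants for each fixed geometric distribution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sequence $x^n=(x_1,\ldots,x_n)$ can be described in two parts \cite{aberg,osz}. Its \emph{dictionary}
lists the distinct letters in order of appearance. Its \emph{pattern} $\psi^n$ replaces each letter by
its position in that list. Thus $x^n=\mathit{banana}$ has dictionary $(b,a,n)$ and pattern $123232$.
For a random sequence $X^n$, the pattern entropy $H(\Psi^n)$ is the cost of describing the data when the
names of the letters are irrelevant.

For a discrete independent and identically distributed (i.i.d.) source, the pattern has the same
entropy rate as the source \cite{gw,osvz}. The block entropies $H(\Psi^n)$ and $nH(X)$ can still be far
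apart. Shamir derived general bounds on $H(\Psi^n)$ in \cite{partI}, and in \cite{partII} he obtained
approximations for uniform, slowly decaying, Zipf, geometric, and linear distributions. These
approximations, Theorems 3--7 of \cite{partII}, together form the main result of that paper. Apart from the
uniform case, their proofs rest on the general bounds. Those bounds sort the letters into bins on two grids
and count permutations of typical sequences. Each application must then estimate up to seven correction
terms and balance up to three grid parameters. We know of no other proof of the five theorems.

This paper proves all five directly, without using any result of \cite{partI,partII}. The main point
is that the pattern already records how often each index occurs, so the letters need not be sorted by
their probabilities. Coding each dictionary entry from its occurrence count bounds the difference
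$nH(X)-H(\Psi^n)$ from above. Coding the pattern as if the counts were independent bounds it from below.
When rare letters govern the answer, it is enough to merge them into one letter and record their
repetitions.

The devices have precedents. Coding the dictionary with a code for the integers appears in \cite{bbg}.
The square-root weights in the proof of \eqref{eq:overlap} come from the Hellinger bound on mutual
information of Haussler and Opper \cite{ho} (see also \cite{kt}). The coding distribution behind
\eqref{eq:gain} is a Gibbs partition \cite[Ch.~1]{pitman}, and bounding pattern entropy by the length of a
universal code is an idea of Shamir \cite{average}. Rare letters are merged in both \cite{gw} and
\cite{partI}, and in \cite{gw} letters are recovered from the pattern through their first occurrences.
The contribution here is to put these devices in forms from which the five theorems follow quickly.

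Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:general} proves the coding inequalities.
Section~\ref{sec:results} states the five theorems, numbered as in \cite{partII}, and compares them with
the originals. They are proved in Sections~\ref{sec:uniform} and~\ref{sec:monotonic}. The numerical
bounds for short blocks in \cite{partII}, and the grid bounds that it reviews from \cite{partI}, are not
rederived.

\section{Preliminaries}
\label{sec:prelim}

Let $X,X_1,\ldots,X_n$ be i.i.d.\ on a set of positive integers, with letter probabilities $\theta_i>0$.
We write $\log$ for the base $2$ logarithm, $\ln$ for the natural one, and $h_2$ for the binary entropy
function. As usual, $0\log0=0$.

Let $N_i$ be the number of occurrences of letter $i$ in $X^n$, and let $A^K=(A_1,\ldots,A_K)$ be the
dictionary. Index $j$ occurs $M_j\dfn N_{A_j}$ times in $\Psi^n$, so $K$ and $M_1,\ldots,M_K$ are
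functions of the pattern. Put
\[
 \pi_i\dfn P(N_i\geq1)=1-(1-\theta_i)^n\leq\min\{1,n\theta_i\},\qquad L\dfn EK=\sum_i\pi_i .
\]
The probability of a pattern is
\begin{equation}
 \label{eq:prob}
 P(\psi^n)=\sum_{a_1,\ldots,a_K\ \mathrm{distinct}}\ \prod_{j=1}^K\theta_{a_j}^{M_j}.
\end{equation}
The sequence $X^n$ and the pair $(\Psi^n,A^K)$ determine each other. Hence, when $H(X)<\infty$, the
\emph{decrease} in entropy is
\begin{equation}
 \label{eq:D}
 D_n\dfn nH(X)-H(\Psi^n)=H(A^K\mid\Psi^n)=E\log\frac{P(\Psi^n)}{P(X^n)}\geq0 .
\end{equation}

We use Gibbs' inequality: $H(U\mid V)\leq-E\log q(U\mid V)$ whenever each $q(\cdot\mid v)$ is nonnegative
with total mass at most $1$. We also use Stirling's bounds
\begin{equation}
 \label{eq:stirling}
 2\sqrt r\,(r/e)^r\leq r!\leq e\sqrt r\,(r/e)^r,\qquad r\geq1,
\end{equation}
and the estimate
\begin{equation}
 \label{eq:poisson}
 0\leq e^{-n\theta}-(1-\theta)^n\leq n\theta^2e^{-n\theta}\leq\theta,\qquad 0\leq\theta\leq1,
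\end{equation}
which follows from $1-\theta^2\leq(1-\theta)e^\theta\leq1$ and Bernoulli's inequality.

\section{General Bounds}
\label{sec:general}

The first theorem bounds the decrease from both sides.

\begin{theorem}
\label{thm:decrease}
Let $H(X)<\infty$ and $n\geq1$. If $q_i>0$ and $\sum_iq_i\leq1$, then
\begin{equation}
 \label{eq:names}
 D_n\leq\sum_i\pi_i\log\frac1{q_i}.
\end{equation}
If $\sum_i\sqrt{\theta_i}<\infty$, then, with $\rho_{ij}\dfn1-\frac12(\sqrt{\theta_i}-\sqrt{\theta_j})^2$,
\begin{equation}
 \label{eq:overlap}
 D_n\leq\sum_i\log\Big(1+\sum_{j\neq i}B_{ij}\Big),\qquad
 B_{ij}\dfn\min\Big\{\rho_{ij}^n,\ n\sqrt{\theta_i\theta_j}\,\rho_{ij}^{n-1}\Big\}.
\end{equation}
For every $0<\varepsilon\leq1$,
\begin{equation}
 \label{eq:gain}
 D_n\geq L\log\frac{\varepsilon L}{e}-\Big(\frac12+\varepsilon\Big)\sum_i\log(1+n\theta_i)-\log(e\sqrt n).
\end{equation}
\end{theorem}

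\begin{proof}
For each count $r=1,\ldots,n$, choose weights $q(i\mid r)$ of total mass at most $1$. Given the pattern,
assign the dictionary the weight $\prod_jq(A_j\mid M_j)$. With $b_i(r)\dfn P(N_i=r)$, Gibbs' inequality gives
\begin{equation}
 \label{eq:dictionary}
 D_n\leq\sum_i\sum_{r=1}^nb_i(r)\log\frac1{q(i\mid r)}.
\end{equation}
The choice $q(i\mid r)=q_i$ is \eqref{eq:names}.

For \eqref{eq:overlap}, we may assume there are at least two letters, so that all $b_i(r)>0$. Choose
$q(i\mid r)=\sqrt{b_i(r)}/\sum_j\sqrt{b_j(r)}$. The denominator is finite because $b_j(r)\leq n\theta_j$.
Let $Z_i=\sum_{j\neq i}\sqrt{b_j(N_i)/b_i(N_i)}$ if $N_i\geq1$, and $Z_i=0$ otherwise. Letter $i$
contributes $E\log(1+Z_i)\leq\log(1+EZ_i)$ to \eqref{eq:dictionary}. By the binomial theorem, the $j$th term
of $EZ_i$ is
\[
 \sum_{r=1}^n\sqrt{b_i(r)b_j(r)}=(u+v)^n-v^n,\qquad
 u=\sqrt{\theta_i\theta_j},\quad v=\sqrt{(1-\theta_i)(1-\theta_j)} .
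\]
This is at most $(u+v)^n$, and also at most $nu(u+v)^{n-1}$. Since $v\leq1-(\theta_i+\theta_j)/2$, we have
$u+v\leq\rho_{ij}$, and \eqref{eq:overlap} follows.

For \eqref{eq:gain}, take the probability distribution $\nu(r)=r^{-1-\varepsilon}/\zeta(1+\varepsilon)$
on $r\geq1$, where $\zeta(1+\varepsilon)=\sum_{r\geq1}r^{-1-\varepsilon}\leq2/\varepsilon$. Give a pattern the
weight
\[
 Q(\psi^n)\dfn\frac{K!}{n!}\prod_{j=1}^KM_j!\,\nu(M_j).
\]
A pattern is a partition of $\{1,\ldots,n\}$, and its blocks can be ordered in $K!$ ways. There are
$n!/\prod_jr_j!$ ordered partitions with block sizes $r_1,\ldots,r_K$. Therefore
\[
 \sum_{\psi^n}Q(\psi^n)=\sum_{K\geq1}\ \sum_{r_1+\cdots+r_K=n}\ \prod_{j=1}^K\nu(r_j)\leq1,
\]
because the double sum is the probability that a random walk from $0$ with step distribution $\nu$ visits $n$.
The empirical distribution maximizes the likelihood, so by \eqref{eq:stirling},
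\[
 P(X^n)\leq\prod_j\Big(\frac{M_j}{n}\Big)^{M_j}\leq\frac{e\sqrt n}{n!}\prod_j\frac{M_j!}{2\sqrt{M_j}} .
\]
Gibbs' inequality now gives
\[
 D_n\geq E\log\frac{Q(\Psi^n)}{P(X^n)}
 \geq E\log\big(K!\,\varepsilon^K\big)-\Big(\frac12+\varepsilon\Big)E\sum_j\log M_j-\log(e\sqrt n).
\]
Finally, use $K!\geq(K/e)^K$ and $\sum_j\log M_j\leq\sum_i\log(1+N_i)$, and apply Jensen's inequality to both
expectations.
\end{proof}

The second theorem handles rare letters, and allows $H(X)=\infty$.

\begin{theorem}
\label{thm:rare}
Let $n\geq2$, and let $J\geq0$ be an integer. Put $Y=\min\{X,J+1\}$, and let
$R=\sum_{i>J}(n\theta_i-\pi_i)$ be the mean number of repetitions of letters greater than $J$. Then
$R\leq\binom n2\sum_{i>J}\theta_i^2$, and
\begin{equation}
 \label{eq:merge}
 -J\log(n+1)\leq H(\Psi^n)-nH(Y)\leq R\log\frac{en^2}{R}.
\end{equation}
Also, with $\theta_{\max}=\max_i\theta_i$,
\begin{equation}
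 \label{eq:repeat}
 H(\Psi^n)\geq(n-L)\log\frac1{\theta_{\max}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Y_t=\min\{X_t,J+1\}$. To recover $Y^n$ from $\Psi^n$, it suffices to give the index of each letter
$i\leq J$, or $0$ if it is absent. There are at most $(n+1)^J$ possibilities, which proves the left side of
\eqref{eq:merge}.

For $t<t'$, let $W_{tt'}$ indicate that $X_t=X_{t'}>J$ and that this letter first occurs at time $t$. These
$\binom n2$ bits and $Y^n$ determine $\Psi^n$. Their means sum to $R$, and each mean is at most
$\sum_{i>J}\theta_i^2$. By subadditivity and concavity, their joint entropy is at most
$\binom n2h_2\big(R/\binom n2\big)$. The right side of \eqref{eq:merge} follows from $h_2(x)\leq x\log(e/x)$.

Last, \eqref{eq:prob} gives $P(\psi^n)\leq\theta_{\max}^{n-K}(\sum_i\theta_i)^K=\theta_{\max}^{n-K}$, which
implies \eqref{eq:repeat}.
\end{proof}

\section{Bounds for Five Families of Distributions}
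\label{sec:results}

Asymptotic statements refer to $n\to\infty$. Implied constants depend only on the parameters that are
declared fixed. An alphabet size $k=n/\lambda$ is always assumed to be an integer.

\subsection{Uniform Distributions}

\begin{theorem}
\label{thm:uniform}
Fix $\lambda>0$, and let $\theta_i=\lambda/n$ for $i=1,\ldots,k=n/\lambda$. With
$\ell=(1-e^{-\lambda})/\lambda$,
\begin{equation}
 \label{eq:uniform}
 H(\Psi^n)=(1-\ell)\,n\log\frac n\lambda+\frac{(e^\lambda-\lambda-1)\log e}{\lambda e^\lambda}\,n+O(\log n).
\end{equation}
Consequently, with $\lambda'=\max\{1,\lambda\}$ and any $\alpha\geq1$,
\begin{align}
 H(\Psi^n)\leq{}&(1-\ell)\,n\log\frac n{\lambda'}
 +n\Big\{\ell\log e+\log\alpha+\frac{\alpha-1}{\lambda'}\log(\alpha-1)\nonumber\\
 &-\Big(\frac{\alpha-1}{\lambda'}+\ell\Big)\log(\alpha-1+\lambda'\ell)\Big\}+O(\log n).
 \label{eq:uniform-old}
\end{align}
\end{theorem}

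Theorem 3 of \cite{partII} consists of the lower bound in \eqref{eq:uniform} and the upper bound
\eqref{eq:uniform-old}. Thus its lower bound is exact up to $O(\log n)$.

\subsection{Monotonic Distributions}

\subsubsection{A Slowly Decaying Distribution}

The following source has infinite entropy when $\gamma\leq1$.

\begin{theorem}
\label{thm:slow}
Fix $\gamma>0$, and let $\theta_j=\alpha/[j(\log j)^{1+\gamma}]$ for $j\geq2$, where $\alpha$ normalizes the
distribution. Then
\begin{equation}
 \label{eq:slow}
 \frac{H(\Psi^n)}n=\sum_{j=2}^n\theta_j\log\frac1{\theta_j}+O\Big(\frac{\log\log n}{(\log n)^\gamma}\Big).
\end{equation}
In particular,
\begin{equation}
 \label{eq:slow-cases}
 \frac{H(\Psi^n)}n=
 \begin{cases}
  (1+o(1))\,\dfrac{\alpha\ln2}{1-\gamma}\,(\log n)^{1-\gamma},&\gamma<1,\\[2mm]
  (1+o(1))\,\alpha(\ln2)\ln\log n,&\gamma=1,\\[1mm]
  H(X)-(1+o(1))\,\dfrac{\alpha\ln2}{(\gamma-1)(\log n)^{\gamma-1}},&\gamma>1.
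 \end{cases}
\end{equation}
\end{theorem}

Equation \eqref{eq:slow-cases} is equivalent to Theorem 4 of \cite{partII}. For $\gamma\leq1$, the expressions
that multiply $1+o(1)$ there differ from the divergent ones here by $O(1)$, which that factor absorbs.
Equation \eqref{eq:slow} is stronger, since its additive error tends to zero.

\subsubsection{The Zipf Distribution}

\begin{theorem}
\label{thm:zipf}
Fix $\gamma>0$, and let $\theta_j=1/[\zeta(1+\gamma)j^{1+\gamma}]$ for $j\geq1$. Then
\begin{equation}
 \label{eq:zipf}
 H(\Psi^n)=nH(X)-\frac{c_\gamma}{(1+\gamma)\,\zeta(1+\gamma)^{\frac1{1+\gamma}}}\,
 n^{\frac1{1+\gamma}}\log n+O\big(n^{\frac1{1+\gamma}}\big),
\end{equation}
where $c_\gamma=\Gamma\big(\frac\gamma{1+\gamma}\big)$ satisfies
\begin{equation}
 \label{eq:zipf-constants}
 1-\frac1e+\frac1\gamma-\frac1{2(1+2\gamma)}\leq c_\gamma\leq1+\frac1\gamma-\frac1{3(1+2\gamma)}.
\end{equation}
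\end{theorem}

The two ends of \eqref{eq:zipf-constants} are the coefficients in the two bounds of Theorem 5 of
\cite{partII}. That theorem therefore follows, and the gap between its bounds is closed.

\subsubsection{The Geometric Distribution}

\begin{theorem}
\label{thm:geometric}
Let $0<p<1$, and let $\theta_j=p(1-p)^{j-1}$ for $j\geq1$. For every $n\geq1$,
\begin{equation}
 \label{eq:geometric}
 nH(X)-\frac{32\log e}{p^4}\leq H(\Psi^n)\leq nH(X)-(1-p)\log\frac1p .
\end{equation}
\end{theorem}

Theorem 6 of \cite{partII} concerns fixed $p$ and $n\to\infty$. Its upper bound on $D_n$ tends to infinity, at
least as fast as a positive multiple of $(\log\log n)^2$. Its lower bound on $D_n$ is $O(1/\log\log n)$, and so
tends to zero. Both follow from \eqref{eq:geometric}. Moreover, $D_n$ cannot tend to zero, a possibility left
open in \cite{partII}. The constants in \eqref{eq:geometric} are not optimized.

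\subsubsection{Linear Distributions}

\begin{theorem}
\label{thm:linear}
Fix $\delta>0$, and let $\theta_i=(2i-1)/k^2$ for $i=1,\ldots,k=n/\lambda$, where $\lambda>0$ may depend on
$n$. Uniformly in each of the following regions,
\begin{equation}
 \label{eq:linear}
 H(\Psi^n)=
 \begin{cases}
  nH(X)-o(1),&\lambda\geq n^{2/3+\delta},\\[1mm]
  nH(X)-\dfrac n\lambda\Big(\log\dfrac n{\lambda^{3/2}}+O(\log\log n)\Big),
   &n^\delta/2\leq\lambda\leq n^{2/3-\delta},\\[3mm]
  (1+o(1))\,C_\lambda\lambda n\log\dfrac n\lambda,&\lambda\leq1/2.
 \end{cases}
\end{equation}
In the last region, $C_\lambda=(1-2\lambda+2\lambda^2-e^{-2\lambda})/(2\lambda^3)$, and
$\frac23(1-\frac\lambda2)\leq C_\lambda\leq\frac23$.
\end{theorem}

In the middle region, $\log(n/\lambda^{3/2})\geq\frac32\delta\log n$, so the error changes the decrease by a
factor $1+o(1)$. Hence \eqref{eq:linear} implies Theorem 7 of \cite{partII}, which has the same three regions
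and places $C_\lambda$ between $\frac23(1-\frac{2\lambda}3)$ and $\frac23$.

\section{Uniform Distributions - Proofs}
\label{sec:uniform}

The proof starts from the exact formula used for the lower bound in \cite{partII}. A variance estimate
makes it two-sided.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $U=k-K$ count the absent letters. By \eqref{eq:prob}, $P(\Psi^n)=k!/(U!\,k^n)$, so \eqref{eq:stirling} gives
\[
 H(\Psi^n)=n\log k-k\log\frac ke+E\Big[U\log\frac Ue\Big]+O(\log n).
\]
By \eqref{eq:poisson}, $\mu\dfn EU=ke^{-\lambda}+O(1)$. The absences of two letters are negatively correlated,
since $(1-2/k)^n\leq(1-1/k)^{2n}$. Thus $\operatorname{Var}U\leq\mu$. Jensen's inequality and $\ln x\leq x-1$ give
\[
 0\leq E[U\ln U]-\mu\ln\mu=E\Big[U\ln\frac U\mu\Big]\leq\frac{\operatorname{Var}U}\mu\leq1 .
\]
Replacing $U$ by $ke^{-\lambda}$ therefore costs $O(\log n)$, and yields \eqref{eq:uniform}.

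It remains to compare \eqref{eq:uniform} with \eqref{eq:uniform-old}. Consider the convex function
\[
 f(z)=(1-\ell)\log\frac nz-\int_0^\ell\log(1-zt)\,dt,\qquad0<z\leq1/\ell .
\]
Its derivative $\frac{\log e}z\big(\int_0^\ell\frac{dt}{1-zt}-1\big)$ vanishes at $z=\lambda$, and
\eqref{eq:uniform} reads $H(\Psi^n)=nf(\lambda)+O(\log n)$. Put $z=\lambda'/\alpha$. Since $\lambda'\ell\leq1$,
we have $z\ell\leq1/\alpha\leq1$, and so $1-zt\geq1-1/\alpha+z(\ell-t)$. Hence
\[
 f(\lambda)\leq f(z)\leq(1-\ell)\log\frac nz-\int_0^\ell\log\Big(1-\frac1\alpha+zt\Big)dt .
\]
Evaluating the integral gives \eqref{eq:uniform-old}.
\end{proof}

\section{Monotonic Distributions - Proofs}
\label{sec:monotonic}

\subsection{A Slowly Decaying Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Apply Theorem~\ref{thm:rare} with $J=\lceil n/(\log n)^{1+\gamma}\rceil$. Since $\log J\sim\log n$,
\[
 R\leq n^2\sum_{j>J}\theta_j^2\leq\frac{\alpha^2n^2}{J(\log J)^{2+2\gamma}}=O(J).
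\]
The function $x\log(en^2/x)$ increases on $[0,n^2]$, so both ends of \eqref{eq:merge} are $O(J\log n)$. Thus
$H(\Psi^n)/n=H(Y)+O((\log n)^{-\gamma})$. Here
\[
 H(Y)=\sum_{j=2}^J\theta_j\log\frac1{\theta_j}+\varphi\log\frac1\varphi,\qquad
 \varphi=\sum_{j>J}\theta_j=\Theta\big((\log n)^{-\gamma}\big),
\]
and, as $j\to\infty$,
\begin{equation}
 \label{eq:summand}
 \theta_j\log\frac1{\theta_j}\sim\frac\alpha{j(\log j)^\gamma}.
\end{equation}
Since $\log(n/J)=O(\log\log n)$, the terms with $J<j\leq n$ sum to $O((\log\log n)/(\log n)^\gamma)$. The same
bound holds for $\varphi\log(1/\varphi)$, which proves \eqref{eq:slow}.

To obtain \eqref{eq:slow-cases}, sum \eqref{eq:summand} over $j\leq n$ when $\gamma\leq1$, and over $j>n$ when
$\gamma>1$. In each case compare the sum with
$\int\frac{\alpha\,dx}{x(\log x)^\gamma}=\alpha\ln2\int u^{-\gamma}du$, where $u=\log x$.
\end{proof}

\subsection{The Zipf Distribution}

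\begin{proof}[Proof of Theorem~\ref{thm:zipf}]
Put $s=1+\gamma$ and $m=(n/\zeta(s))^{1/s}$, so that $n\theta_j=(m/j)^s$. We first recover the classical
estimate of $L$ \cite{karlin,ghp}. The function $g(x)=1-\exp(-x^{-s})$ decreases from $1$ to $0$, and
integration by parts gives $\int_0^\infty g=\int_0^\infty u^{-1/s}e^{-u}du=c_\gamma$. By \eqref{eq:poisson},
\[
 L=\sum_{j\geq1}g(j/m)+O(1)=c_\gamma m+O(1).
\]

Use \eqref{eq:names} with $q_j=m/(m+j)^2$. These weights sum to at most $\int_0^\infty m(m+x)^{-2}dx=1$. Since
$\pi_j\leq\min\{1,(m/j)^s\}$, and $x^{-s}\log(1+x)$ is decreasing and integrable on $[1,\infty)$,
\[
 D_n\leq L\log m+2\sum_j\pi_j\log(1+j/m)=L\log m+O(m).
\]
In the other direction, $\sum_j\log(1+n\theta_j)\leq m\int_0^\infty\log(1+x^{-s})\,dx=O(m)$. So
\eqref{eq:gain} with $\varepsilon=1$ gives $D_n\geq L\log L-O(m)$. Together these show that
$D_n=c_\gamma m\log m+O(m)$, which is \eqref{eq:zipf}.

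Finally, $1-1/e\leq g\leq1$ on $(0,1]$, and $x^{-s}-\frac12x^{-2s}\leq g(x)\leq x^{-s}-\frac13x^{-2s}$ for
$x\geq1$. Integrating these bounds gives \eqref{eq:zipf-constants}.
\end{proof}

\subsection{The Geometric Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:geometric}]
Put $c=p^2/8$. For $j>i$ we have $\sqrt{\theta_j}\leq(1-p/2)^{j-i}\sqrt{\theta_i}$. Hence
$\rho_{ij}\leq1-c\theta_i$ and $\sum_{j>i}\sqrt{\theta_i\theta_j}\leq2\theta_i/p$. Also
$\theta_i=(\theta_i-\theta_{i+1})/p$. By \eqref{eq:overlap} and $\ln(1+x)\leq x$,
\[
 \frac{D_n}{\log e}\leq2\sum_{i<j}B_{ij}
 \leq\frac4{p^2}\sum_i(\theta_i-\theta_{i+1})\,n(1-c\theta_i)^{n-1}
 \leq\frac4{p^2}\int_0^pn(1-cx)^{n-1}dx\leq\frac4{p^2c}=\frac{32}{p^4}.
\]

For the other bound, let $\mathcal E$ be the event that the largest letter of $X^n$ occurs exactly once. On
$\mathcal E$, adding any integer $d\geq0$ to that letter keeps the pattern and multiplies the probability of the
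sequence by $(1-p)^d$. So $P(\Psi^n)/P(X^n)\geq1/p$ on $\mathcal E$. The ratio is always at least $1$, and
\eqref{eq:D} gives $D_n\geq P(\mathcal E)\log(1/p)$. With $F_j=P(X\leq j)$,
\[
 P(\mathcal E)\geq\sum_{j\geq1}n\theta_{j+1}F_j^{n-1}
 =(1-p)\sum_{j\geq1}(F_j-F_{j-1})\,nF_j^{n-1}\geq(1-p)\int_0^1nx^{n-1}dx=1-p .\qedhere
\]
\end{proof}

\subsection{Linear Distributions}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Put $w=n/\lambda^{3/2}=k/\sqrt\lambda$, so that $w^2=k^3/n$. Since $\theta_{\max}\leq2/k$,
\[
 \big|\sqrt{\theta_i}-\sqrt{\theta_j}\big|=\frac{|\theta_i-\theta_j|}{\sqrt{\theta_i}+\sqrt{\theta_j}}
 \geq\frac{|i-j|}{\sqrt{2k^3}},\qquad\text{and so}\qquad B_{ij}\leq\rho_{ij}^n\leq e^{-(i-j)^2/(4w^2)} .
\]
Then \eqref{eq:overlap} gives
\begin{equation}
 \label{eq:gauss}
 0\leq D_n\leq k\log\Big(1+2\sum_{d\geq1}e^{-d^2/(4w^2)}\Big).
\end{equation}

\emph{First region.} Here $w^2\leq n^{-3\delta}$ and $k\leq n$, so \eqref{eq:gauss} gives
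$D_n=O(ne^{-n^{3\delta}/4})=o(1)$.

\emph{Second region.} Here $w\geq1$ and $n^{1/3}\leq k\leq2n$. Bounding the sum in \eqref{eq:gauss} by a Gaussian
integral gives $D_n\leq k\log(1+4w)=k\log w+O(k)$. For the reverse inequality, note that
\[
 0\leq k-L\leq\sum_{i\geq1}e^{-(2i-1)\lambda/k}=\frac1{2\sinh(\lambda/k)}\leq\frac k{2\lambda}\leq kn^{-\delta}.
\]
Hence $L\log L=k\log k+o(k)$. Also $n\theta_i\leq2\lambda$. So \eqref{eq:gain} with $\varepsilon=1/\log n$ gives
\[
 D_n\geq k\log k-\frac k2\log\lambda-O(k\log\log n)=k\log w-O(k\log\log n).
\]

\emph{Third region.} Here $k\geq2n$. Take $J=0$ in Theorem~\ref{thm:rare}, so that $H(Y)=0$ and $R=n-L$. Then
\eqref{eq:repeat} and \eqref{eq:merge} give
\begin{equation}
 \label{eq:sparse}
 R\log\frac k2\leq H(\Psi^n)\leq R\log\frac{en^2}R .
\end{equation}
By the binomial theorem,
\[
 \frac R{\lambda n}=\sum_{r\geq2}\frac{(-1)^r}{\lambda n}\binom nr\sum_i\theta_i^r .
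\]
Since $\sum_i\theta_i^r\leq(2/k)^{r-1}$ and $2\lambda\leq1$, the $r$th term has absolute value at most $2/r!$.
For fixed $r$, we have $\binom nr\sim n^r/r!$ and, by a Riemann sum, $\sum_i\theta_i^r\sim2^rk^{1-r}/(r+1)$.
Dominated convergence gives, uniformly in $\lambda\leq1/2$,
\[
 \frac R{\lambda n}=\sum_{r\geq2}\frac{4(-2\lambda)^{r-2}}{(r+1)!}+o(1)=C_\lambda+o(1).
\]
This series alternates and its terms decrease in absolute value, so
$\frac12\leq\frac23-\frac\lambda3\leq C_\lambda\leq\frac23$. Thus $n^2/R=\Theta(k)$, and both ends of
\eqref{eq:sparse} equal $(1+o(1))C_\lambda\lambda n\log k$.
\end{proof}

\section{Summary and Conclusions}

Theorems 3--7 of \cite{partII} were derived from elementary codes for the dictionary and the pattern, with no
grid on the probability space. Under the assumptions of those theorems, the same arguments close the gaps
between the upper and lower bounds in the uniform, Zipf, and linear cases, up to the stated error terms. They
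also determine the per-symbol pattern entropy of the slowly decaying source up to a vanishing additive error,
and show that the decrease in block entropy is $\Theta(1)$ for each fixed geometric source.

\end{document}
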